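\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CN}{\mathcal N}
\newcommand{\CE}{\mathcal E}
\newcommand{\loss}{\mathcal L}
\newcommand{\Lzo}{\mathcal L_{0/1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Weak-to-Strong Gains Vanish on Multiscale Data\\ (Even in Linear Models)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geng, Hansen and Li recently showed that in logistic regression, finetuning on the labels of a random weaker teacher almost always improves the student. Their bound on the gain depends on the extreme eigenvalues of the data covariance. We determine how far this dependence can be improved, for Gaussian data and a random ground truth, student and teacher. We prove that the expected gain of population gradient descent is at most a constant times the largest share of variance carried by eigenvalues within a factor of two of each other. This holds even if an oracle chooses the initial norm, the temperatures, the (stable) step sizes and the stopping time. For the spectrum $\lambda_i=1/i$ the best gain is $\Theta(1/\log d)$, although a weighted average of the two models gains a constant. We also find the exact worst-case dependence on the condition number $\kappa$. If the student and teacher have cosine similarities $a>b$ with the truth, then the worst-case gain at the best temperature is $\Theta(\kappa^{-p})$, where $p=\log_2\big(1+\frac{a-b}{a(1-ab)}\big)$.
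\end{abstract}

\section{Introduction}

We study the limits of \emph{weak-to-strong generalization}~\cite{burns}, in which a pretrained student gets better by imitating a teacher that is worse than itself. Most explanations of this effect give the student a richer model class than the teacher. Geng, Hansen and Li~\cite{ghl} showed that no such advantage is needed. When both models are linear classifiers on isotropic Gaussian data, and their errors point in unrelated directions, early-stopped finetuning improves the student by an amount that does not decay with the dimension. Random models have unrelated errors, so they conclude that the effect is nearly inevitable.

Their theorem also covers a general covariance $\Sigma$, at the price of constants that depend on its extreme eigenvalues. These constants matter, because learned features are far from isotropic. Spectra close to $\lambda_i=1/i$ have been reported both in visual cortex and in well-performing vision models~\cite{stringer,ghosh}. We therefore ask:
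\begin{center}
\emph{How much of the weak-to-strong gain survives when the data has many scales?}
\end{center}
We show that the gain can vanish, and we find the exact worst-case rate. Our setting is the following.

\begin{definition}[Random models and finetuning runs]\label{def:setup}
Fix $0<b<a<1$. The data is $\mathbf x\sim\CN(0,\Sigma)$ with $\Sigma\succ0$. Draw $\theta^*,\xi,\zeta$ independently from $\CN(0,I_d)$. The ground truth is $\theta^*$, and the student's direction and the teacher are
\[
u=a\theta^*+\sqrt{1-a^2}\,\xi,\qquad \psi=b\theta^*+\sqrt{1-b^2}\,\zeta .
\]
Let $\Lzo(\theta)$ be the probability that $\theta^\top\mathbf x$ and $\theta^{*\top}\mathbf x$ differ in sign. Let
\[
\loss_\beta(\theta)=\E_{\mathbf x}\log\big(1+\exp(-\beta\operatorname{sgn}(\psi^\top\mathbf x)\,\theta^\top\mathbf x)\big)
\]
be the logistic loss on the teacher's labels at inverse temperature $\beta>0$. A \emph{run} starts from any positive multiple $\theta_0$ of $u$. It follows either the gradient flow of some $\loss_\beta$, or gradient descent
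\[
\theta_{t+1}=\theta_t-\eta_t\nabla\loss_{\beta_t}(\theta_t),\qquad 0<\eta_t\beta_t^2\lambda_{\max}(\Sigma)<4 .
\]
The \emph{gain} $G(\Sigma)$ is the supremum of $\Lzo(\theta_0)-\Lzo(\theta_t)$ over all runs and all their nonzero iterates. For $R\in(0,\infty]$, let $G_R(\Sigma)\le G(\Sigma)$ be the same supremum over runs that have constant $\beta$ and initial \emph{confidence} $\beta(\theta_0^\top\Sigma\theta_0)^{1/2}$ at most $R$.
\end{definition}

\noindent The condition on $\eta_t$ says that the step is below the inverse of the usual smoothness constant. The suprema are taken after the models are drawn, so every hyperparameter may be tuned with knowledge of $\theta^*$.

\begin{theorem}[informal, see Theorems~\ref{thm:octave}, \ref{thm:exponent} and~\ref{thm:power}]
Call an interval $(\lambda/2,\lambda]$ an \emph{octave}. Let $Q(\Sigma)$ be the largest fraction of $\tr\Sigma$ contributed by the eigenvalues in one octave.
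\begin{enumerate}
\item \textbf{Only one octave's worth of variance can help:} $\E\,G(\Sigma)=O(Q(\Sigma))$ for every $\Sigma$. For $\lambda_i=1/i$ we have $\E\,G(\Sigma)=\Theta(1/\log d)$.
\item \textbf{The price of conditioning is an explicit power:} in high dimension, the worst case of $G_\infty$ over covariances of condition number at most $\kappa$ is $\Theta(\kappa^{-p})$, where
\[
p=\log_2\Big(1+\frac{a-b}{a(1-ab)}\Big)\in(0,1).
\]
\end{enumerate}
\end{theorem}

\paragraph{Benign instances.} The data is exactly elliptical, and the models are drawn without regard to $\Sigma$. Whenever $\lambda_{\max}/\tr\Sigma\to0$, the student and teacher have limiting errors $\arccos(a)/\pi$ and $\arccos(b)/\pi$, and their components orthogonal to $\theta^*$ become uncorrelated. For $\Sigma=I$ this is asymptotically the ensemble simulated in~\cite{ghl}. The teacher is also no less informative than in the isotropic case. For every such spectrum, the mixture $u+\chi\psi$ has limiting squared cosine similarity $a^2+\gamma(\chi)$ with the truth, where
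\begin{equation}\label{eq:gamma}
\gamma(\chi):=\frac{(a+b\chi)^2}{D(\chi)}-a^2=\frac{(a^2-b^2)\,\chi(\chi_0-\chi)}{D(\chi)},
\end{equation}
\[
D(\chi):=1+2ab\chi+\chi^2,\qquad \chi_0:=\frac{2ab(1-a^2)}{a^2-b^2}.
\]
So any mixing ratio $\chi\in(0,\chi_0)$ gains a constant. The loss of this gain is due to the finetuning dynamics.

\paragraph{An example.} The main simulation of~\cite{ghl} has an $80\%$ accurate student and a $70\%$ accurate teacher, so $a=\cos(0.2\pi)$ and $b=\cos(0.3\pi)$. The best mixture is about $81.8\%$ accurate, and $p\approx0.605$. For the spectra $\lambda_i=i^{-\alpha}$, we show that finetuning keeps a constant gain when $0\le\alpha\le0.62$, and that its gain tends to zero when $0.83\le\alpha\le1$.

\paragraph{The mechanism for the failure.} On isotropic data, finetuning moves through mixtures of $u$ and $\psi$, and we can stop at a good one. On anisotropic data, each eigendirection has its own mixing ratio $\chi(\lambda)$. We observe that along every run,
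\[
\chi(2\lambda)\ge2\chi(\lambda).
\]
Hence, at any moment, only a bounded number of octaves have a useful ratio. Above them, the student has already been replaced by the weaker teacher. Below them, it has hardly changed. In short:
\begin{center}
\emph{Finetuning overwrites the student one scale at a time, and helps only at the scale being overwritten.}
\end{center}

\paragraph{The effect of the student's confidence.} Geng, Hansen and Li conjecture that the decay of their bound with the student's norm is an artifact, and their isotropic simulations show the same gain at all norms. For ill-conditioned data we find that the norm does matter, in the opposite direction to their bound. At confidence $R$ the worst-case gain is $\Theta(\kappa^{-p(R)})$, where $p(R)$ decreases strictly from $1$ to $p$ as $R$ grows. A more confident student can thus gain more, by a factor polynomial in $\kappa$.

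\subsection{Related Work}

The closest work is~\cite{ghl}. We take from it the finetuning model, the requirement that the student beat its own initialization, and the idea of following the cosine similarity along the gradient flow. Its results are sufficient conditions, obtained from a Taylor expansion at time zero. In our ensemble, its signal parameter $\rho$ is asymptotically positive for each fixed $\kappa$, but at most $\lambda_{\min}$. For $\lambda_{\max}=\beta=1$ and fixed confidence, the gain it certifies is therefore $O(\kappa^{-3})$. We improve this to the optimal power. We know of no earlier upper bound on the gain along the whole trajectory in this model for anisotropic data.

Many papers ask instead when a student beats its \emph{teacher}, through misfit~\cite{charikar}, benign overfitting~\cite{wusahai}, or regularization and early stopping~\cite{medvedev,moniri,wuchen,wuzhang,oliveira}. Some of them also prove limits on that advantage~\cite{medvedev,oliveira}. In the spectral analyses among these, a decaying spectrum typically helps, because it lets the student filter out the teacher's errors. Here it is the obstacle. Yao et al.~\cite{yao} give positive results for a pretrained student in a spiked single-index model. Somerstep et al.~\cite{somerstep} show that weak training can be inconsistent, which does not rule out a constant gain. Li and Cai~\cite{licai} show, for squared loss, that a supervisor's value depends on its errors after they pass through the student's learning operator.

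Our description of gradient descent by spectral filters is classical for least squares~\cite{yrc}. So is the benefit of averaging predictors with unrelated errors~\cite{bates}. Mixing models after training has been studied for finetuning~\cite{wortsman} and for distillation~\cite{dang}. Our results separate such mixing from early stopping.

\section{Technical Overview}

\subsection{Preliminaries}

The ensemble is rotation invariant, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Rescaling $\Sigma$ does not change $G$ or $G_R$. Put
\[
w_i=\frac{\lambda_i}{\tr\Sigma},\qquad \nu=\sum_iw_i\delta_{\lambda_i},\qquad Q=\max_{\lambda>0}\nu\big((\lambda/2,\lambda]\big).
\]
We write $\|y\|_\Sigma^2=y^\top\Sigma y$. For vectors in $\R^d$, the unadorned symbols $\langle y,y'\rangle=\sum_iw_iy_iy_i'$ and $\|y\|$ denote the \emph{normalized} $\Sigma$ inner product and norm. With $\Psi(\theta)=\langle\theta,\theta^*\rangle/(\|\theta\|\|\theta^*\|)$, we have $\Lzo(\theta)=\arccos(\Psi(\theta))/\pi$.

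Positive constants $c,C$ may change between lines and depend only on $a,b$, unless we say otherwise. For a sequence $\Sigma_d$ with $d\to\infty$, ``w.h.p.'' means with probability tending to one, and $o(1)$ denotes a quantity that tends to zero in probability.

\subsection{Spectral Filters}

\begin{definition}
A pair of continuous functions $f>0$, $h\ge0$ on $(0,\lambda_1]$ has \emph{mixing ratio} $\chi=h/f$. The pair is \emph{admissible} if $f$ and $h/\lambda$ are nonincreasing and $\chi/\lambda$ is nondecreasing.
\end{definition}

\noindent Although the dynamics are nonlinear, every iterate is a positive multiple of $f(\Sigma)u+h(\Sigma)\psi$ for an admissible pair (Lemma~\ref{lem:filters}). We abbreviate this vector by $fu+h\psi$. Up to fluctuations, its cosine similarity with $\theta^*$ is $U/\sqrt V$, where
\[
U=\int(af+bh)\,d\nu,\qquad V=\int(f^2+2abfh+h^2)\,d\nu=\int f^2D(\chi)\,d\nu .
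\]
By Cauchy--Schwarz and~\eqref{eq:gamma},
\begin{equation}\label{eq:cs}
U^2/V\le a^2+\int\gamma(\chi)\,d\nu .
\end{equation}

\subsection{A Necessary Condition for Generalization}

\begin{theorem}\label{thm:octave}
\begin{enumerate}
\item[(i)] For all $0<b<a<1$ there is $C$ such that $\E\,G(\Sigma)\le C\,Q(\Sigma)$ for every $d$ and every $\Sigma$.
\item[(ii)] For every $Q_0\in(0,1]$ there are $0<b<a<1$ and $c>0$ such that $G_\infty(\Sigma_d)\ge c$ w.h.p., along every sequence with $w_1\to0$ and $Q(\Sigma_d)\ge Q_0$.
\end{enumerate}
\end{theorem}

\noindent So when $w_1\to0$, the gain vanishes for all $b<a$ \emph{if and only if} $Q\to0$. For (i), the positive part of $\gamma(\chi)$ is bounded by a geometric series across octaves. The remaining work is to control fluctuations uniformly over all admissible pairs, which are unbounded and depend on the random models.

\subsection{Optimal Dependence on the Condition Number}

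Let $\sigma(y)=1/(1+e^{-y})$, and define
\[
q(R)=\Big(\int_\R\sigma'(y)\,e^{-y^2/(2R^2)}dy\Big)^{-1},\qquad
\tau(q)=2-\frac{2b(1-a^2)}{a\,(q+q^{-1}-2ab)},\qquad p(R)=\log_2\tau(q(R)).
\]
As $R$ grows, $q(R)$ decreases strictly from $\infty$ to $q(\infty)=1$. On $[1,\infty)$, the function $\tau$ increases strictly from $1+\frac{a-b}{a(1-ab)}$ to $2$. Hence $p(R)$ decreases strictly from $1$ to $p(\infty)=p$.

\begin{theorem}\label{thm:exponent}
Fix $R\in(0,\infty]$. There are $c,C>0$, depending only on $a,b,R$, such that the following hold for every $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Every sequence $\Sigma_d$ with condition number at most $\kappa$ has $G_R(\Sigma_d)\ge c\,\kappa^{-p(R)}$ w.h.p. For finite $R$, the gradient flow with confidence $R$ attains this bound.
\item[(ii)] Some sequence $\Sigma_d$ with condition number at most $\kappa$ has $G_R(\Sigma_d)\le C\kappa^{-p(R)}$ w.h.p.
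\end{enumerate}
\end{theorem}

We sketch where the exponent comes from. In a suitable clock $W$, the flow has overwritten a fraction $m(W)=\int(1-e^{-\lambda W})\,d\nu$ of the student. While this fraction is small, the gain is proportional to
\[
m(2W)-\tau\,m(W)+O\big(m(W)^{3/2}\big).
\]
This expansion is in $m$ rather than in time, so it can remain valid long after the top eigendirections have converged. To deny the student a gain, the spectrum must keep $m$ from growing by more than a factor $\tau$ when $W$ doubles. But $m$ reaches a constant within $\log_2\kappa$ doublings of $W=1/\lambda_1$, so it must already be of order $\tau^{-\log_2\kappa}$ at that time. Shortly before then, $m$ is nearly linear, and the gain is comparable to $m$. The hard spectrum in (ii) grows at just this critical rate. It then ends in a long stretch of equally weighted octaves, which blocks any gain later in training.

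The same tools apply to power laws. Let $\alpha_0\in(1/2,1)$ solve $\alpha(2\alpha-1)=D(\chi_0)(1-\alpha)$. In the example above, $D(\chi_0)\approx3.142$ and $\alpha_0\approx0.827$.

\begin{theorem}\label{thm:power}
Let $\lambda_i=i^{-\alpha}$, fix $R\in(0,\infty]$, and let $d\to\infty$. Constants may depend on $a,b,\alpha,R$.
\begin{enumerate}
\item[(i)] Both $\E\,G$ and $\E\,G_R$ are $\Theta(d^{\alpha-1})$ if $\alpha_0\le\alpha<1$, and $\Theta(1/\log d)$ if $\alpha=1$.
\item[(ii)] If $0\le\alpha<1/(1+p(R))$, then $G_R\ge c$ w.h.p.
\end{enumerate}
\end{theorem}

\section{Outlook}

Our results concern population gradients. On any finite horizon, minibatch SGD converges to the corresponding run as the batch grows, and the guarantee of~\cite{ghl} is proved in this tracking regime. We have not analyzed small batches or steps beyond the range in Definition~\ref{def:setup}. Theorem~\ref{thm:octave}(i) allows temperature schedules, but we do not know the exponent in Theorem~\ref{thm:exponent} when they are allowed. Theorem~\ref{thm:power} also leaves open the power laws between its two ranges. Finally, our results suggest an experiment: on features with many scales, interpolating between the initial and the fully finetuned weights, suitably rescaled, may recover gains that early stopping misses.

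\begin{thebibliography}{99}\small
\bibitem{bates} J.~M. Bates and C.~W.~J. Granger. The combination of forecasts. \emph{Operational Research Quarterly}, 20(4), 1969.
\bibitem{burns} C.~Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
\bibitem{charikar} M.~Charikar, C.~Pabbaraju and K.~Shiragur. Quantifying the gain in weak-to-strong generalization. \emph{NeurIPS}, 2024.
\bibitem{dang} H.~Dang, P.~Patil and A.~Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.
\bibitem{ghl} S.~Geng, D.~Hansen and J.~Li. Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742, 2026.
\bibitem{ghosh} A.~Ghosh, A.~K. Mondal, K.~K. Agrawal and B.~Richards. Investigating power laws in deep representation learning. arXiv:2202.05808, 2022.
\bibitem{licai} R.~Li and X.~Cai. Accuracy is not value: Choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.
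\bibitem{medvedev} M.~Medvedev, K.~Lyu, D.~Yu, S.~Arora, Z.~Li and N.~Srebro. Weak-to-strong generalization even in random feature networks, provably. \emph{ICML}, 2025.
\bibitem{moniri} B.~Moniri and H.~Hassani. On the mechanisms of weak-to-strong generalization: A theoretical perspective. arXiv:2505.18346, 2025.
\bibitem{oliveira} D.~Oliveira and E.~Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
\bibitem{somerstep} S.~Somerstep, Y.~Ritov, M.~Yurochkin, S.~Maity and Y.~Sun. Limitations of refinement methods for weak to strong generalization. arXiv:2508.17018, 2025.
\bibitem{stringer} C.~Stringer, M.~Pachitariu, N.~Steinmetz, M.~Carandini and K.~D. Harris. High-dimensional geometry of population responses in visual cortex. \emph{Nature}, 571, 2019.
\bibitem{wortsman} M.~Wortsman et al. Robust fine-tuning of zero-shot models. \emph{CVPR}, 2022.
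\bibitem{wuchen} D.~Wu, L.~Chen, T.~Misiakiewicz and M.~Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
\bibitem{wusahai} D.~X. Wu and A.~Sahai. Provable weak-to-strong generalization via benign overfitting. arXiv:2410.04638, 2024.
\bibitem{wuzhang} W.~Wu, F.~Zhang, H.~Zhang and C.~Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292, 2026.
\bibitem{yao} W.~Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710, 2026.
\bibitem{yrc} Y.~Yao, L.~Rosasco and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constructive Approximation}, 26, 2007.
\end{thebibliography}

\appendix

\section{Full Results}

\subsection{Filter Analysis}

Let $H(r)=\E_{y\sim\CN(0,1)}\sigma'(ry)\in(0,1/4]$ and $P(r)=1/(\sqrt{2\pi}H(r))$. Gaussian integration by parts gives
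\begin{equation}\label{eq:grad}
-\nabla\loss_\beta(\theta)=\beta^2H(r)\,\Sigma\Big(\frac{P(r)}{\beta\|\psi\|_\Sigma}\,\psi-\theta\Big),\qquad r=\beta\|\theta\|_\Sigma .
\end{equation}
The function $P$ is smooth and nondecreasing on $[0,\infty)$, and a change of variables shows that $P(r)=r\,q(r)\ge r$ for $r>0$. Since $q$ decreases, $0\le P'(r)\le q(1)$ for $r\ge1$. So $P$ is $\ell$-Lipschitz for an absolute constant $\ell$.

Along a run, put
\[
r_t=\beta_t\|\theta_t\|_\Sigma,\qquad q_t=\frac{\|u\|}{\|\psi\|}\cdot\frac{P(r_t)}{\beta_t\|\theta_0\|_\Sigma}>0 .
\]
For gradient descent, put $\omega_t=\eta_t\beta_t^2H(r_t)\in(0,1/\lambda_1)$. We index the flow by the clock $dW=\beta^2H(r)\,dt$. In this clock the vector field is globally Lipschitz, so every $W\ge0$ is reached.

\begin{lemma}\label{lem:filters}
Along any run, $\theta_t=\frac{\|\theta_0\|}{\|u\|}(f_tu+h_t\psi)$ for an admissible pair with the following properties.
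\begin{enumerate}
\item[(a)] $f_t\le1$, and $f_t(2\lambda)\le f_t(\lambda)^2$ whenever $2\lambda\le\lambda_1$.
\item[(b)] $f_t$ is nonincreasing in $t$, and $h_t/f_t$ is nondecreasing in $t$.
\item[(c)] If $q_j\in[q^-,q^+]$ at all times $j<t$, then $q^-(1-f_t)\le h_t\le q^+(1-f_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:grad}, the representation holds with $f_0=1$, $h_0=0$, $f_{t+1}=(1-\omega_t\lambda)f_t$ and $h_{t+1}=(1-\omega_t\lambda)h_t+q_t\omega_t\lambda$. Solving this recursion, and its analogue for the flow, gives
\[
f_t=\prod_{j<t}(1-\omega_j\lambda),\quad h_t=\lambda\sum_{j<t}q_j\omega_j\frac{f_t}{f_{j+1}};
\qquad
f_W=e^{-\lambda W},\quad h_W=\lambda\int_0^Wq_y\,e^{-\lambda(W-y)}dy .
\]
Each $f_t/f_{j+1}$ is nonincreasing in $\lambda$, and each $1/f_{j+1}$ is nondecreasing. The same holds for the exponentials. This gives admissibility, and (b) is read off the formulas. Item (a) follows from $0<1-2\omega_j\lambda\le(1-\omega_j\lambda)^2$. For (c), note that $h_t$ is a nonnegative linear combination of the $q_j$, and equals $1-f_t$ when all $q_j=1$.
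\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\Phi(y)=y$ for $y\le1$ and $\Phi(y)=-(1-1/y)/D(\chi_0)$ for $y>1$. Let $B=(a^2-b^2)\chi_0^2$. Then $\gamma(\chi_0y)\le B\Phi(y)$ for all $y\ge0$. For every admissible pair with $h\not\equiv0$, there is $\lambda_0>0$ such that $\gamma(\chi(\lambda))\le B\Phi(\lambda/\lambda_0)$ for all $\lambda\in(0,\lambda_1]$. Consequently every admissible pair has $\int\gamma(\chi)_+\,d\nu\le2BQ$.
\end{lemma}

\begin{proof}
We have $\gamma(\chi_0y)=By(1-y)/D(\chi_0y)$. The first claim follows from $D(\chi_0y)\ge1$, and from $D(\chi_0y)\le y^2D(\chi_0)$ when $y>1$.

Extend $\chi$ by $\chi(\lambda)=\lambda\chi(\lambda_1)/\lambda_1$ for $\lambda>\lambda_1$. It then runs continuously from $0$ to $\infty$, so $\chi(\lambda_0)=\chi_0$ for some $\lambda_0$. Since $\chi/\lambda$ is nondecreasing, $\chi/\chi_0\le\lambda/\lambda_0$ below $\lambda_0$, and $\chi/\chi_0\ge\lambda/\lambda_0$ above it. The second claim follows because $\Phi$ increases on $[0,1]$ and decreases on $(1,\infty)$. Summing over the octaves below $\lambda_0$ gives $\int\Phi(\lambda/\lambda_0)_+\,d\nu\le\sum_{j\ge0}2^{-j}Q=2Q$.
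\end{proof}

\subsection{Fluctuation Analysis}

The vectors $z_i=(u_i,\psi_i,\theta_i^*)^\top$ are i.i.d.\ centered Gaussians with covariance
\[
\Gamma=\begin{pmatrix}1&ab&a\\ ab&1&b\\ a&b&1\end{pmatrix}\succ0 .
\]
Let $I_k=(2^{-k-1}\lambda_1,2^{-k}\lambda_1]$ for $k\ge0$, and define
\[
\CE=\sum_{k\ge0}\max_j\Big\|\sum_{i\le j,\ \lambda_i\in I_k}w_i(z_iz_i^\top-\Gamma)\Big\|_F .
\]
Doob's $L^2$ inequality, together with $w_1\le Q$, gives
\begin{equation}\label{eq:doob}
\E\,\CE\le C\sum_k\Big(\sum_{\lambda_i\in I_k}w_i^2\Big)^{1/2}\le C\sum_k(2^{-k}w_1Q)^{1/2}\le C\sqrt{w_1Q}\le CQ .
\end{equation}
In particular, $\CE=o(1)$ if $w_1\to0$.

For a function $F$ on $(0,\lambda_1]$, let $[F]=\sup_k(\sup_{I_k}|F|+\operatorname{Var}_{I_k}F)$, where $\operatorname{Var}$ denotes total variation. Summation by parts in each $I_k$ shows that, simultaneously for all $F$,
\begin{equation}\label{eq:abel}
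\Big\|\sum_iw_iF(\lambda_i)(z_iz_i^\top-\Gamma)\Big\|_F\le[F]\,\CE .
\end{equation}
We have $[F_1F_2]\le[F_1][F_2]$ and $[\min(F_1,F_2)]\le[F_1]+[F_2]$. Since $\lambda$ varies by at most a factor of two on each $I_k$, the product rule also gives
\begin{equation}\label{eq:bv}
[F]\le6L\quad\text{if $0\le F\le L$ and one of $F$, $\lambda F$, $F/\lambda$ is monotone.}
\end{equation}
So for admissible pairs bounded by $L\ge1$,
\begin{equation}\label{eq:bounded}
\langle fu+h\psi,\theta^*\rangle=U+O(L\CE),\qquad \|fu+h\psi\|^2=V+O(L^2\CE).
\end{equation}
Taking $F=1$ in~\eqref{eq:abel}, the Gram matrix of $u,\psi,\theta^*$ is within $\CE$ of $\Gamma$. The next result handles unbounded pairs by truncation.

\begin{proposition}\label{prop:upper}
Let $S\ge0$ be the supremum of $\int\gamma(\chi)\,d\nu$ over admissible pairs. Then $G(\Sigma)\le C(S+\CE)$.
\end{proposition}

\begin{proof}
Let $(f,h)$ be admissible and let $L=\lambda_{\min}(\Gamma)^{-1/2}\ge1$. Put $\phi=\min(1,L/f,L/h)$, with $1/0=\infty$, and $y=\phi\cdot(f,h,-1)^\top$. We can write
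\begin{align*}
\phi f&=\min\big(\min(f,L),\ L\min(1,1/\chi)\big),\\
\phi h&=\min\big(\min(h,L),\ L\min(1,\chi)\big),\\
\phi&=\min\big(\min(1,L/f),\ \min(1,L/h)\big).
\end{align*}
Each of the six inner functions satisfies~\eqref{eq:bv}. Indeed, $\min(h,L)/\lambda$ and $\lambda\min(1,L/h)$ are monotone, and the other four are monotone themselves. Thus every coordinate of $y$ has $[\,\cdot\,]\le12L$. Since $\phi\le1$, \eqref{eq:abel} gives
\[
\|fu+h\psi-\theta^*\|^2\ge\sum_iw_i\big(y(\lambda_i)^\top z_i\big)^2\ge\int y^\top\Gamma y\,d\nu-C\CE .
\]
Where $\phi=1$, we have $y^\top\Gamma y=1-2f(a+b\chi)+f^2D(\chi)\ge1-a^2-\gamma(\chi)$. Where $\phi<1$, one coordinate of $y$ equals $L$, so $y^\top\Gamma y\ge1\ge1-a^2-\gamma(\chi)$. Therefore
\[
\|fu+h\psi-\theta^*\|^2\ge1-a^2-S-C\CE .
\]

Admissible pairs are closed under positive scaling. If an iterate $\theta$ has $\Psi(\theta)>0$, minimizing over its positive multiples turns the left side into $\|\theta^*\|^2(1-\Psi(\theta)^2)$. As $\|\theta^*\|^2\le1+\CE$, we get $\Psi(\theta)^2\le a^2+S+C\CE$. So every iterate has $\Psi(\theta)\le a+C(S+\CE)$.

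If $S+\CE$ is below a small constant, then also $|\Psi(u)-a|\le C\CE$, and the claim follows because $\arccos$ is decreasing and is Lipschitz near $a$. Otherwise it follows from $G\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:octave}}

Part (i) follows from Proposition~\ref{prop:upper}, Lemma~\ref{lem:gamma} and~\eqref{eq:doob}.

For (ii), let $\eps=Q_0/40$, and choose $b<a<1$ with $ab=1-\eps$ and $a^2<b^2(1+\eps^2)$. Rescale $\Sigma_d$ so that $\nu((1/2,1])\ge Q_0$. Run the flow with confidence $d$, so that $q_0=1+o(1)$. We claim that w.h.p.\ $|q_W-1|<2\eps$ for all $W\le1$.

Suppose that $W\le1$ is the first time with $|q_W-1|=2\eps$. At that time $|f+h-1|\le2\eps(1-f)$ by Lemma~\ref{lem:filters}(c), and $\int f\,d\nu\ge Q_0/e$. Since $(abf+h)^2\le f^2+2abfh+h^2\le(f+h)^2$,
\[
1-2\eps+\eps Q_0/e\ \le\ \int(abf+h)\,d\nu\ \le\ \sqrt V\ \le\ 1+2\eps\sqrt{1-Q_0/e}.
\]
By~\eqref{eq:bounded}, $r_W=d(\sqrt V+o(1))$. As $P(r)/r\to1$, this gives $q_W=\sqrt V+o(1)$. These error terms are uniform in $W$, so w.h.p.\ we have a contradiction. This proves the claim.

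At $W=1$ we therefore have $|f+h-1|\le2\eps$ everywhere, and $fh\ge f(1-f)/2\ge1/10$ on $(1/2,1]$. With $M=\int(f+h)\,d\nu\le2$, it follows that $U\ge bM$ and
\[
V=\int(f+h)^2d\nu-2\eps\int fh\,d\nu\le M^2+4\eps^2-\eps Q_0/5=M^2-4\eps^2 .
\]
So $U^2/V\ge b^2(1+\eps^2)>a^2$. By~\eqref{eq:bounded}, $\Psi(\theta_1)=U/\sqrt V+o(1)$, while $\Psi(u)=a+o(1)$. \qed

\section{The Sharp Exponent}

\subsection{The Early Phase}

For an iterate with filters $(f,h)$ as in Lemma~\ref{lem:filters}, write
\[
s=1-f,\qquad m=\int s\,d\nu,\qquad m_2=\int s^2d\nu\le m,\qquad \bar h=\int h\,d\nu,\qquad A=2ab(1-a^2).
\]
Expanding $U$ and $V$ gives the identity
\begin{equation}\label{eq:identity}
U^2-a^2V=A\bar h-a^2\int(s^2-2ab\,sh+h^2)\,d\nu+(am-b\bar h)^2 .
\end{equation}
The next lemma is deterministic, and holds for any probability measure on $(0,\lambda_1]$ in place of $\nu$.

\begin{lemma}\label{lem:early}
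There are an absolute constant $\delta_0\in(0,1/2]$ and a constant $K=K(a,b)$ with the following property. Consider a run with constant $\beta$, and put $q=q(r_0)$. Suppose that at time $t$,
\begin{equation}\label{eq:hyp}
m\le\delta_0,\qquad \|su\|^2\le2m\|u\|^2,\qquad \|s\psi\|^2\le2m\|\psi\|^2,\qquad \iota:=\Big|\frac{\|u\|}{\|\psi\|}-1\Big|\le\frac1{10}.
\end{equation}
Then $q/2\le q_j\le2q$ for all $j\le t$. At time $t$ we have $1/4\le V\le9q^2$ and
\begin{equation}\label{eq:expansion}
U^2-a^2V=a^2D(-q)\Big[(2-\tau(q))\,m-m_2+\mathrm{err}\Big],\qquad |\mathrm{err}|\le Km^{3/2}+K\iota .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta_0\le1/2$ with $4\ell\sqrt{2\delta_0}\le1/4$, and let $\hat P=\max_{j\le t}P(r_j)\ge r_0$. For $j\le t$, Lemma~\ref{lem:filters}(b,c) gives
\[
|r_j-r_0|\le\beta\|\theta_j-\theta_0\|_\Sigma\le r_0\frac{\|su\|}{\|u\|}+\hat P\,\frac{\|s\psi\|}{\|\psi\|}\le2\hat P\sqrt{2m}.
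\]
Hence $|P(r_j)-P(r_0)|\le2\ell\sqrt{2m}\,\hat P$. This forces $\hat P\le2P(r_0)$, and so
\[
|q_j/q-1|\le\Delta:=4\ell\sqrt{2m}+\tfrac54\iota\le\tfrac12 .
\]
It follows that $|h-qs|\le\Delta qs$, and that $(1-m)^2\le V\le(1+2q)^2$.

Now replace $h$ by $qs$ in the first two terms of~\eqref{eq:identity}, and drop the third. The result is $Aqm-a^2D(-q)m_2$, and the error is at most $Cq^2m(\Delta+m)$. To conclude, note that $Aq=a^2D(-q)(2-\tau(q))$ and $D(-q)\ge(1-a^2b^2)q^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}(i)}

Fix a finite $R$ and let $\tau=\tau(q(R))$. For the flow at time $W$, we have $m=m(W):=\int(1-e^{-\lambda W})\,d\nu$ and $m_2=2m(W)-m(2W)$. Define the deterministic quantities
\[
F(W)=m(2W)-\tau m(W)-Km(W)^{3/2}=(2-\tau)m-m_2-Km^{3/2},
\]
\[
g=\sup\{F(W):W\ge0,\ m(W)\le\delta_0\}\ge0 .
\]

\begin{lemma}\label{lem:realize}
If $w_1\to0$ and $g\ge g_0>0$ along a sequence $\Sigma_d$, then w.h.p.\ the flow with confidence $R$ gains at least $cg_0$.
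\end{lemma}

\begin{proof}
Pick $W$ with $m(W)\le\delta_0$ and $F(W)\ge g_0/2$. Then $m\ge F(W)\ge g_0/2$. By~\eqref{eq:abel} and~\eqref{eq:bv}, both $\|su\|^2$ and $\|s\psi\|^2$ equal $m_2+o(1)$, and $\iota=o(1)$. So~\eqref{eq:hyp} holds w.h.p., and Lemma~\ref{lem:early} gives
\[
U^2/V-a^2\ge a^2(1-a^2b^2)\,(g_0/2-o(1))/9 .
\]
Since $h\le2q(R)$, \eqref{eq:bounded} gives $\Psi(\theta_W)=U/\sqrt V+o(1)$. Finally, $U>0$, $\Psi(u)=a+o(1)$ and $|\arccos'|\ge1$.
\end{proof}

\begin{lemma}\label{lem:doubling}
If $\lambda_d\ge1$, then $m(W)+g\ge c\,W^{p(R)}$ for all $0<W\le1$.
\end{lemma}

\begin{proof}
We may assume $m(W)\le\delta_0$. Let $J\ge1$ be the first integer with $m(2^JW)>\delta_0$. Since $m(1)\ge1-1/e>\delta_0$, we have $2^{J-1}W<1$, and so $\tau^{-J}\ge(W/2)^{p(R)}$.

Put $y_j=m(2^jW)+g/(\tau-1)$. For $j<J$, the definition of $g$ gives $y_{j+1}\le\tau y_j(1+K\sqrt{y_j})$. Using $(1+x)^{-1/2}\ge1-x$, we obtain
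\[
y_{j+1}^{-1/2}\ge\tau^{-1/2}y_j^{-1/2}-K .
\]
Iterating, and using $y_J>\delta_0$,
\[
\tau^{-J/2}y_0^{-1/2}\le\delta_0^{-1/2}+K/(1-\tau^{-1/2}).
\]
Thus $y_0\ge c\,\tau^{-J}$, which proves the claim. The constants depend only on $a,b$ because $\tau\ge\tau(1)>1$.
\end{proof}

To prove the theorem, rescale so that the spectrum lies in $[1,\kappa]$. Then $w_1\le\kappa/d\to0$. Choose $\delta\in(0,\delta_0]$ with $\delta+K\sqrt\delta\le(2-\tau)/2$, and let $W=\delta/\kappa$. At this time $s\le\delta$ on the spectrum, so $m\le\delta$ and $m_2\le\delta m$. Hence
\[
g\ge F(W)\ge(2-\tau)\,m(W)/2 .
\]
Together with Lemma~\ref{lem:doubling}, this gives $g\ge c\,\kappa^{-p(R)}$, where $c$ depends only on $a$, $b$ and a lower bound for $2-\tau$. Lemma~\ref{lem:realize} finishes the proof for finite $R$. For $R=\infty$, apply the result with a finite $R'$ so large that $q(R')\le2$ and $\kappa^{p(R')-p}\le2$. \qed

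\subsection{Proof of Theorem~\ref{thm:exponent}(ii)}

Let $\tau=\tau(q(R))\in(1,2)$. In this subsection, constants may also depend on $R$. We will choose a small constant $\delta_1\le\delta_0$ and then a large integer $N$, both independent of $\kappa$. Put $n=\lfloor\log_2\kappa\rfloor-N$. We may assume $n\ge1$, since otherwise the claim holds for large $C$.

\paragraph{The spectrum.} Define
\[
y_k=\begin{cases}1,&-N\le k\le0,\\ \tau^{-k}\big(2-\frac1{k+1}\big),&1\le k\le n,\end{cases}
\qquad Z=\sum_ky_k\ge N,\qquad \nu_k=\frac{y_k}Z\le\frac2N .
\]
Let $\Sigma_d$ have the eigenvalues $2^k$ for $-N\le k\le n$, with multiplicities proportional to $2^{-k}y_k$ up to rounding. Its condition number is at most $\kappa$. For the rest of the proof, $\nu$ denotes the limiting measure $\sum_k\nu_k\delta_{2^k}$.

By the law of large numbers, $\sum_{i:\lambda_i=2^k}w_iz_iz_i^\top=\nu_k\Gamma+o(1)$ for each $k$. There are finitely many $k$, and $\Gamma\succ0$. So these quadratic forms agree with their limits up to a factor $1+o(1)$, uniformly in their arguments. This has two consequences, which hold uniformly over all runs and times. First, the last three conditions in~\eqref{eq:hyp} hold w.h.p., with $\iota=o(1)$. Second,
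\[
1-\Psi(\theta)^2=\min_{x\in\R}\frac{\|x\theta-\theta^*\|^2}{\|\theta^*\|^2}=(1+o(1))\,(1-U^2/V).
\]
Also $\Psi(u)=a+o(1)$ and $\nu_n\le2\tau^{-n}\le C\kappa^{-p(R)}$. As at the end of the proof of Proposition~\ref{prop:upper}, it therefore suffices to show that
\begin{equation}\label{eq:goal}
U^2/V\le a^2+C\nu_n+o(1)
\end{equation}
at every iterate of every run with constant $\beta$ and $r_0\le R$. For such a run, $q=q(r_0)$ satisfies $\tau(q)\ge\tau$.

\paragraph{The key inequality.} Write $s_k=s(2^k)\in[0,1]$. We claim that
\begin{equation}\label{eq:key}
(2-\tau)m-m_2+Km^{3/2}\le2\nu_ns_n\qquad\text{whenever }m\le\delta_1 .
\end{equation}
By Lemma~\ref{lem:filters}(a), $2s_k-s_k^2\le s_{k+1}$ for $k<n$. With $y_{-N-1}=0$ and $e_k=\tau y_k-y_{k-1}$, this gives
\[
(2-\tau)m-m_2\le2\nu_ns_n-\frac1Z\sum_{k=-N}^ne_ks_k .
\]
Here $e_k\ge\tau-1$ for $k\le0$, and $e_k=\tau^{1-k}/(k(k+1))$ for $k\ge1$. In particular,
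\[
\sum_{k=1}^n\frac{y_k^3}{e_k^2}\le C_0:=8\sum_{k\ge1}\tau^{-k}k^2(k+1)^2<\infty .
\]
Split $m=m'+m''$ into the contributions of $k\le0$ and $k\ge1$. Using $m'\le\delta_1$ for the first part, and H\"older's inequality with $s_k^{3/2}\le s_k$ for the second,
\[
(m')^{3/2}\le\frac{\sqrt{\delta_1}}{\tau-1}\cdot\frac1Z\sum_{k\le0}e_ks_k,\qquad
(m'')^{3/2}\le\sqrt{\frac{C_0}Z}\cdot\frac1Z\sum_{k\ge1}e_ks_k .
\]
Since $m^{3/2}\le2(m')^{3/2}+2(m'')^{3/2}$, the claim holds once $2K\sqrt{\delta_1}\le\tau-1$ and $N\ge4K^2C_0$.

We now prove~\eqref{eq:goal} in three cases. Put $C_1=2/(2-\tau)$, $c_1=a^2(1-a^2b^2)/4$ and $\hat q=6AC_1/c_1$.

\paragraph{Early times, $q\le\hat q$.} Suppose $m\le\delta_1$. By~\eqref{eq:key} and $\tau(q)\ge\tau$, the bracket in~\eqref{eq:expansion} is at most $2\nu_n+K\iota$. Since $D(-q)\le1+\hat q^2$ and $V\ge1/4$, \eqref{eq:goal} follows.

\paragraph{Early times, $q>\hat q$.} Suppose again $m\le\delta_1$. Lemmas~\ref{lem:early} and~\ref{lem:filters}(c) give $qs/2\le h\le2qs$. Also $s^2-2ab\,sh+h^2\ge(1-a^2b^2)h^2$. So by~\eqref{eq:identity},
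\[
U^2-a^2V\le2Aqm-c_1q^2m_2+4q^2m^2 .
\]
Since $\nu_ns_n^2\le m_2$, \eqref{eq:key} gives $m\le C_1(m_2+\sqrt{\nu_nm_2})$. Hence
\[
4m^2\le8C_1^2(\delta_1+2/N)\,m_2\le c_1m_2/3
\]
for small $\delta_1$ and large $N$. By the choice of $\hat q$, we also have $2AC_1qm_2\le c_1q^2m_2/3$. Therefore
\[
U^2-a^2V\le2AC_1q\sqrt{\nu_nm_2}-c_1q^2m_2/3\le3A^2C_1^2\nu_n/c_1 ,
\]
and~\eqref{eq:goal} follows from $V\ge1/4$.

\paragraph{Late times.} Suppose $m>\delta_1$ at time $t$, and let $t_0\le t$ be the first time with $m\ge\delta_1$. Lemma~\ref{lem:early} applies at all times $j<t_0$, so $q_j\ge1/2$ at those times. At time $t_0$ we thus have $\chi\ge h\ge s/2$, and also $\nu\{s\ge\delta_1/2\}\ge\delta_1/2$. Since $\chi$ is nondecreasing in time,
\[
\nu\{\chi\ge\delta_1/4\}\ge\delta_1/2\quad\text{at time }t .
\]
The ratio $\chi$ at least doubles from each atom to the next. So the number of atoms with $\delta_1/4\le\chi\le2\chi_0$ is bounded in terms of $\delta_1,a,b$. Each atom has mass at most $2/N$, and hence $\nu\{\chi>2\chi_0\}\ge\delta_1/4$ for large $N$. Lemma~\ref{lem:gamma}, with $Q\le2/N$, now gives
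\[
\int\gamma(\chi)\,d\nu\le\frac{4B}N-\frac{\delta_1}4\cdot\frac B{2D(\chi_0)}<0
\]
for large $N$. By~\eqref{eq:cs}, $U^2/V\le a^2$. \qed

\section{Power Laws: Proof of Theorem~\ref{thm:power}}

Let $T=\sum_{i\le d}i^{-\alpha}$, which is $\Theta(d^{1-\alpha})$ for $\alpha<1$ and $\Theta(\log d)$ for $\alpha=1$. Constants may now depend on $\alpha$ and $R$.

\paragraph{Upper bound in (i).} For $\alpha=1$ we have $Q\le2/T$, and Theorem~\ref{thm:octave} applies. Let $\alpha_0\le\alpha<1$. The octave $I_k$ contains at most $2^{(k+1)/\alpha}$ eigenvalues, each at most $2^{-k}$. Since $\alpha>1/2$, the first inequality in~\eqref{eq:doob} gives $\E\,\CE\le C/T$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:gamma}, it remains to bound
\[
T\int\Phi(\lambda/\lambda_0)\,d\nu=\sum_{j\le i\le d}j^\alpha i^{-2\alpha}-\frac1{D(\chi_0)}\sum_{i<j,\ i\le d}(i^{-\alpha}-j^{-\alpha})
\]
by a constant, where $\lambda_0=j^{-\alpha}$ for a real number $j>0$. This is immediate if $j\le1$ or $j>d$. Otherwise, comparing the sums with integrals bounds the expression by
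\[
1+\frac{j^{1-\alpha}}{2\alpha-1}-\frac{\alpha j^{1-\alpha}-1}{D(\chi_0)(1-\alpha)} .
\]
The coefficient of $j^{1-\alpha}$ is nonpositive because $\alpha\ge\alpha_0$. Thus $\E\,G\le C/T$.

\paragraph{Lower bound in (i).} Fix $\eps>0$. Take $\beta=1$, $\theta_0=\delta u$, and one step of size $\eta=\sqrt{2\pi}\,\|\psi\|_\Sigma\,\delta\eps$. For small $\delta$ this is a run with confidence at most $R$. By~\eqref{eq:grad}, $\theta_1/\delta\to u+\eps\Sigma\psi$ as $\delta\to0$. So
\[
\pi G_R\ge\big(\Psi(u+\eps\Sigma\psi)-\Psi(u)\big)_+ .
\]
We have $\sum_{i\ge1}\lambda_i^2<\infty$ and $T\to\infty$, and the Gram matrix of $u,\psi,\theta^*$ tends to $\Gamma$. A first-order expansion in $1/T$ therefore shows that $T(\Psi(u+\eps\Sigma\psi)-\Psi(u))$ converges in distribution to
\[
Y=\eps\sum_{i\ge1}\lambda_i^2\psi_i(\theta_i^*-au_i)-\frac{a\eps^2}2\sum_{i\ge1}\lambda_i^3\psi_i^2 .
\]
Since $\E\,\psi_i(\theta_i^*-au_i)=b(1-a^2)>0$, we have $\E Y>0$ for small $\eps$. Fatou's lemma gives $\liminf_dT\,\E\,G_R\ge\E Y_+/\pi>0$.

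\paragraph{Part (ii).} Since $p(R)\to p(\infty)$, we may assume that $R$ is finite. Pick $p'\in(p(R),1)$ with $\alpha(1+p')<1$, and rescale to $\lambda_i=(d/i)^\alpha\ge1$. Using $1-e^{-y}\le y^{p'}$,
\[
m(W)\le W^{p'}\cdot\frac1d\sum_{i\le d}(d/i)^{\alpha(1+p')}\le\frac{W^{p'}}{1-\alpha(1+p')} .
\]
Apply Lemma~\ref{lem:doubling} with a sufficiently small constant $W$. It shows that $g$ is bounded below by a positive constant, uniformly in $d$. Since $w_1\le d^{\alpha-1}\to0$, Lemma~\ref{lem:realize} completes the proof. \qed

\end{document}
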